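# Reaching the Parisi Value via Auto-regressive Diffusion on Spatially Coupled Spin Glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-type algorithms can optimize some mean-field spin glasses, but they stall when the landscape has an overlap gap. In inference problems with a planted signal, spatial coupling removes the analogous obstacle. Whether it lets efficient algorithms reach the true optimum when nothing is planted and replica symmetry is broken has remained open. We prove that it does for every Ising mixed $p$-spin model and at every temperature. The algorithm is an auto-regressive (AR) diffusion in which each patch of spins has its own clock, driven by what has already been generated. On $K$ patches it uses $K+1$ gradient evaluations. For suitable coupling parameters, its output law has arbitrarily small KL divergence per spin from the Gibbs measure, and at low temperature it finds near-ground states. The argument also gives a polynomial rate of convergence in the Parisi formula for all even mixtures.

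## 1 Introduction

The strongest known algorithms for mean-field spin glasses move all spins together from the center of the cube to a corner [Sub21, Mon19, AMS21]. They reach the ground-state energy when there is no overlap gap. For even mixtures, no Lipschitz algorithm beats their threshold [HS22], which is strictly suboptimal for pure models of even degree $p\ge4$ [GJ21]. Diffusion samplers are known to succeed at high temperature [AMS22, HMP24], and both diffusion and auto-regressive samplers are predicted to fail at first-order transitions [GDKZ24].

*Spatial coupling* arranges the variables along a line and restricts interactions to a sliding window. In coding and compressed sensing it lets message passing reach the information-theoretic limit, a phenomenon called threshold saturation [KRU11, DJM13]. Those proofs track the recovery of a planted signal. Hassani, Macris and Urbanke [HMU13] studied coupling without planting and predicted saturation by the cavity method. The algorithmic evidence includes simulations for lossy compression [AMV15] and an analysis for random SAT that stays below the satisfiability threshold [AHMU16]. This leaves a question: *can an efficient algorithm reach the true optimum of a coupled glassy model?*

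We answer it for mixed $p$-spin models, using the idea of Huang, Han, Zou, Ma and Zhang [HHZMZ25]. They replace one joint diffusion by a sequence of patchwise diffusions, each conditioned on earlier patches, and combine the patches by the chain rule. We let consecutive stages overlap, as in rolling diffusion [RHSH24]. A joint diffusion must satisfy a certain inequality at every time. The staggered one needs it only after integration, and the integrated inequality is the constraint dual to Parisi's variational problem. Our contributions are as follows.

- We construct an AR diffusion whose output attains the Parisi free energy on the coupled model, with an explicit error, at every temperature (Theorem 4.3). To our knowledge, this is the first proof of algorithmic threshold saturation under arbitrary replica symmetry breaking.
- We show that the staggering is essential. For the pure $p$-spin model, the same scheme with a common clock reaches energy only $O(\sqrt{\log p/p})$ per spin (Lemma 4.2). The AR scheme approaches the optimum, which is of constant order (Corollary 5.1).
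- For the usual uncoupled model with an even mixture, we deduce that the free energy is within $O(N^{-1/11})$ of the Parisi value (Corollary 5.2).

The algorithm runs on the coupled Hamiltonian, so it does not conflict with [HS22]. We do not treat sparse constraint satisfaction problems.

## 2 Preliminaries

**Mean-field model and Parisi value.** Fix a nonzero mixture $\xi(q)=\sum_{j=2}^p b_j^2q^j$, a field $h\in\mathbb R$ and an inverse temperature $\beta>0$. For independent tensors $G^{(j)}$ with i.i.d. standard Gaussian entries, let
$$H^{\rm mf}_M(x)=\sum_{j=2}^p b_jM^{-(j-1)/2}\langle G^{(j)},x^{\otimes j}\rangle,\qquad x\in\mathbb R^M .$$
Its covariance is $M\xi(\langle x,y\rangle/M)$.

Put $T=\xi'(1)$. Let $\theta:[0,T]\to[0,1]$ be the inverse of $\xi'$, extended by $\theta=1$ beyond $T$. For a nondecreasing step function $\zeta:[0,T]\to[0,1]$, let $\Phi_\zeta$ solve
$$\partial_t\Phi+\tfrac{\beta^2}{2}\big(\partial_{xx}\Phi+\zeta(t)(\partial_x\Phi)^2\big)=0,\qquad \Phi(T,x)=\log 2\cosh x .$$
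The Cole–Hopf transform solves this equation on each step. The solution has bounded $x$-derivatives of every positive order, and $|\partial_x\Phi|\le1$. In the time variable $t=\xi'(q)$, the Parisi value is
$$\mathcal P=\inf_\zeta\Big\{\Phi_\zeta(0,\beta h)-\tfrac{\beta^2}{2}\int_0^T\zeta\theta\,dt\Big\}.$$

**Patch decomposition.** Split $N=nK$ spins into patches $x_k\in\mathbb R^n$, $k\in\mathbb Z_K$, and fix a window width $w$. With independent copies $H^c$ of $H^{\rm mf}_{wn}$, the *coupled Hamiltonian* is
$$H(x)=w^{-1/2}\sum_{c\in\mathbb Z_K}H^c(x_c,\dots,x_{c+w-1}).$$
For a profile $q=(q_k)$, write
$$\bar q_c=\frac1w\sum_{k=c}^{c+w-1}q_k,\qquad \Xi(q)=\sum_c\xi(\bar q_c),\qquad \Gamma_k(q)=\partial_k\Xi(q)=\frac1w\sum_{c=k-w+1}^{k}\xi'(\bar q_c).$$
Then $\mathbb E H(x)H(y)=n\,\Xi(Q)$, where $Q_k=\langle x_k,y_k\rangle/n$. This is a block version of the Kac spin glass [FT04].

The energy of $\sigma\in\{\pm1\}^N$ is $\mathcal H(\sigma)=H(\sigma)+h\sum_i\sigma_i$, and the Gibbs measure is $\mu=e^{\beta\mathcal H}/Z$. Define $\mathcal H^{\rm mf}_N$ and $Z^{\rm mf}_N$ in the same way. We write $\mathrm{Ent}$ for Shannon entropy and $\mathsf s(a)$ for the entropy of a sign with mean $a$. Constants $C$ depend only on $\xi$ and $h$.

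**General assumptions.**

- **[A1]** The ring satisfies $K\ge 2w$.
- **[A2]** The function $\xi$ is convex on $[-1,1]$.

We assume [A1] throughout. Every even mixture satisfies [A2]. We use [A2] only to bound $\log Z$ from above at finite size, and it can be dropped as $n\to\infty$. Nothing is assumed about the Parisi minimizer.

## 3 Design and Inference of the AR Diffusion

We first describe how one spin evolves, and then how the Hamiltonian supplies its noise.

**Single-spin rules.** Let $B$ be a standard Brownian motion and $U$ an independent uniform variable, and set $\mathcal F_t=\sigma(U,B_s:s\le t)$. A *rule* consists of a time $\tau=\tau(U)\in[0,T]$ and an $\mathcal F_\tau$-measurable variable $A\in[-1,1]$. At time $\tau$, a fresh coin produces a sign $S$ with conditional mean $A$. Set
$$\alpha(t)=\mathbb E[A\mid\mathcal F_t]\ \ (t<\tau),\qquad \alpha(t)=S\ \ (t\ge\tau),\qquad \psi(t)=\mathbb E\,\alpha(t)^2 .$$
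In the filtration that also reveals $S$ at time $\tau$, the process $\alpha$ is a martingale and $B$ is still Brownian. Hence $\psi$ is nondecreasing, and $\psi=1$ on $[T,\infty)$. The *value* of the rule is
$$V=\beta\,\mathbb E[A(B_\tau+h)]+\mathbb E\,\mathsf s(A)\ \le\ \log2+\beta(\sqrt T+|h|).$$

**Lemma 3.1.** *For every $\eta>0$ there is a rule with*
$$V\ge\mathcal P-\eta\qquad\text{and}\qquad D(t):=\int_t^T(\psi-\theta)\,ds\ge-\eta\quad\text{for all }t\in[0,T].$$
*In particular, $\mathcal P\le\log 2+C\beta$.*

**Remark 1.** This is a constrained variant of Mourrat's "un-inverted" Parisi formula [Mou23], and the duality behind it is his. Appendix A gives a direct proof. It also shows that the rule can be taken to be a step function of finitely many variables.

**Implementation of the inference.** Set $\delta=96p/w$, $\kappa=1+\delta$ and $R=K+2$. The $w$ patches $k=-w+1,\dots,0$ are *seeds*. They use the rule $\tau=0$, $A=0$, so their spins are fair signs. All other patches use the rule of Lemma 3.1 with $\eta=\min(\beta,T)/w^2$.

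Let $\psi_k$ be the function $\psi$ of patch $k$. The deterministic schedule is
$$q^0=0,\qquad t^r_k=\Gamma_k(q^r),\qquad q^{r+1}_k=\psi_k(\kappa t_k^r).\tag{1}$$
The update is monotone, so $q^r$ and $t^r$ are nondecreasing in $r$. The clock $t_k^r$ advances only when patches near $k$ have advanced.

If $w<96p$ or $n<R$, we output uniform signs. Otherwise we run the following algorithm.

> **Algorithm 1: AR generation**
>
> 1. Set $a^0=m^0=0$. For each spin $i$, draw $U_i$, start $B_i$ at $0$, and set $a^1_i=\alpha_i(0)$.
> 2. For $r=1,\dots,R$:
>    - In each patch, project $d^r_k=a^r_k-a^{r-1}_k$ onto the orthogonal complement of $v_k^1,\dots,v_k^{r-1}$. Rescale the result to a vector $v^r_k$ of squared length $n(q_k^r-q_k^{r-1})$. If the projection is zero, use any direction in that complement.
>    - Set $m^r=m^{r-1}+v^r$.
>    - If $r<R$, evaluate $\nabla H(m^r)$ and obtain each $a_k^{r+1}$ from Algorithm 2.
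> 3. Return $\sigma=a^R$.

> **Algorithm 2: Advancing patch $k$ in round $r$**
>
> 1. Let $s=t_k^r-t_k^{r-1}$, and let $P$ project onto the span of $v_k^1,\dots,v_k^r$. Draw independent $z,z'\sim\mathcal N(0,I_n)$ and set
> $$g_k^r=(I-P)\big(\nabla_kH(m^r)-\nabla_kH(m^{r-1})\big)+\sqrt s\,Pz .$$
> 2. For each spin $i$ of the patch, extend $B_i$ from time $\kappa t_k^{r-1}$ to time $\kappa t^r_k$. Use the total increment $g^r_i+\sqrt{\delta s}\,z_i'$ and an independent Brownian bridge. Toss the coin for $S_i$ when $\tau_i$ is reached.
> 3. Return $a_i^{r+1}=\alpha_i(\kappa t_k^r)$.

**The driving noise.** Let $\mathcal G_r$ be generated by everything drawn or queried through round $r$, with $\mathcal G_0$ covering the initialization. Then $m^r$ is $\mathcal G_{r-1}$-measurable. The next two lemmas hold for any assignment of rules to patches, any $\delta\ge0$ and any $R\le n$. They are proved in Appendix B.

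**Lemma 3.2.** *For $r<R$, given $\mathcal G_{r-1}$, the vectors $g_k^r$ are independent with laws $\mathcal N(0,(t^r_k-t_k^{r-1})I_n)$. Moreover,*
$$\mathbb E H(m^R)=\sum_{r=1}^R\mathbb E\langle v^r,\ g^1+\dots+g^{r-1}\rangle .\tag{2}$$

Thus, after averaging over $H$, the spins evolve independently and follow their rules exactly.

**Lemma 3.3.** *If $q^R\equiv1$, then $\sigma_i=S_i$ for all $i$, and*
$$\Big|\mathbb E H(\sigma)-\frac1\kappa\sum_{i=1}^N\mathbb E[A_iB_i(\tau_i)]\Big|\le CN\sqrt{wR^3/n}.$$

**Remark 2.** Orthogonal increments come from [Sub21, Mon19, AMS21], and species-dependent clocks appear for spherical models in [HS23a]. The conditioning argument is Bolthausen's [Bol14]. We use projections in place of the usual Onsager correction. This makes Lemma 3.2 exact at finite $n$, so errors do not propagate between rounds.

## 4 Theoretical Guarantees for the AR Sampler

We first show that the staggered schedule finishes, and contrast it with a common clock. We then bound the sampling error.

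### 4.1 AR diffusion crosses the overlap gap

**Lemma 4.1.** *Suppose $w\ge96p$. Then $\kappa t_k^{K+1}\ge T$ for every patch that is not a seed. In particular, $q^{K+2}\equiv1$.*

Without seeds, all patches share one clock and (1) becomes $q^{r+1}=\psi(\kappa\xi'(q^r))$. This recursion cannot pass a time $t$ at which $\psi(\kappa t)<\theta(t)$. The resulting loss can be an arbitrarily large factor.

**Lemma 4.2.** *Let $\xi(q)=q^p$ and $h=0$. Run Algorithm 1 with the same rule in every patch, and with any fixed $\delta\ge0$ and $R$ such that $q^R\equiv1$. Then, for an absolute constant $C_0$,*
$$\limsup_{n\to\infty}\mathbb EH(\sigma)/N\le C_0\sqrt{\log p/p}.$$

The proofs are in Appendices B and C.

### 4.2 Sampling performance

**Theorem 4.3.** *Let $\nu$ be the law of the output given $H$, and let*
$$\Delta=\frac1w+\frac wK+\sqrt{\frac{wK^3}{n}} .$$
*For every $\beta>0$,*
$$\mathbb E\Big[\beta\int\mathcal H\,d\nu+\mathrm{Ent}(\nu)\Big]\ge N(\mathcal P-C\beta\Delta).\tag{3}$$
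*Under* [A2],
$$\mathbb E\,\mathrm{KL}(\nu\,\|\,\mu)\le C\beta\Delta N .\tag{4}$$
*Without* [A2], *(4) holds with an additional $o(N)$ as $n\to\infty$ with the other parameters fixed.*

**Remark 3.** To obtain $\Delta=O(\varepsilon)$, take $w\asymp\varepsilon^{-1}$, $K\asymp\varepsilon^{-2}$ and $n\ge\varepsilon^{-9}$. In exact real arithmetic, the cost is $K+1$ gradient evaluations, $O(NK^2)$ further operations and $O(NK)$ evaluations of the rule. The rule depends only on $(\xi,h,\beta,w)$, and the schedule does not depend on $n$ or $H$.

**Remark 4.** The divergence in (4) is the objective minimized by variational auto-regressive networks [WWZ19]. A bound per spin does not imply closeness in total variation or Wasserstein distance, which [HMP24, AMS22] obtain at high temperature. On the other hand, (4) holds at every temperature.

**Proof sketch of Theorem 4.3.** By Lemma 4.1, every spin completes its rule. Lemma 3.3 then yields the energy term of $V$. Each coin is fresh given the disorder and the earlier spins, so the chain rule yields the entropy term. Lemma 3.1 now gives (3). Finally, coupling does not increase the free energy, so the Gibbs variational principle turns (3) into (4). The details are in Appendix B.

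## 5 Consequences

**Corollary 5.1 (ground states).** *Assume* [A2] *and run the algorithm with $\beta=w$. Then*
$$\mathbb E\,\mathcal H(\sigma)\ge\max\big\{\mathbb E\max\mathcal H,\ \mathbb E\max\mathcal H_N^{\rm mf}\big\}-C\Delta N .$$
*Without* [A2], *the same holds up to $o(N)$.*

*Proof.* Since $\mathrm{Ent}(\nu)\le N\log2$, (3) gives $\mathbb E\mathcal H(\sigma)\ge N\mathcal P/\beta-C\Delta N$. By Lemmas B.1 and D.1, both expected maxima are at most $N\mathcal P/\beta$, up to $o(N)$ without [A2]. ∎

For $\xi(q)=q^p$, Sudakov's inequality bounds $\mathbb E\max\mathcal H^{\rm mf}_N/N$ below by an absolute positive constant for large $N$. The AR schedule therefore beats the common clock of Lemma 4.2 by a factor of order at least $\sqrt{p/\log p}$.

**Corollary 5.2 (the uncoupled model).** *Under* [A2], *for all $N\ge1$ and $\beta>0$,*
$$0\le\mathcal P-\tfrac1N\,\mathbb E\log Z^{\rm mf}_N\le C\beta N^{-1/11}.$$

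*Proof.* The first inequality is Lemma D.1. Jensen's inequality gives $\mathbb E\log Z_M^{\rm mf}\ge M\log2$ for every $M$. Since $\mathcal P\le\log2+C\beta$, we may assume $N\ge2^{11}$.

Take $w=\lfloor N^{1/11}\rfloor$, $K=w^2$ and $n=\lfloor N/K\rfloor\ge w^9$, so that $\Delta\le3/w$. Put the coupled model on $nK$ spins and an independent mean-field model on the remaining $N-nK<K$ spins. By convexity, their total covariance dominates that of $H_N^{\rm mf}$, with equality on the diagonal. The interpolation in Lemma B.1 then gives
$$\mathbb E\log Z_N^{\rm mf}\ge\mathbb E\log Z+(N-nK)\log2 .$$
By (3) and the Gibbs variational principle, $\mathbb E\log Z\ge nK(\mathcal P-C\beta/w)$. The remaining spins cost at most $C\beta K$. ∎

**Remark 5.** The limit itself is due to Guerra [Gue03] and Talagrand [Tal06], and to Panchenko [Pan14] for general mixtures. Our lower bound uses neither two-replica estimates nor ultrametricity. Huang and Sellke [HS23b] gave a constructive proof for spherical spins, and spatial coupling was used to prove a replica-symmetric formula in [BDM+16]. We know of no earlier polynomial rate covering all even Ising mixtures. We have not optimized the exponent.

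## References

- [AHMU16] Achlioptas, Hassani, Macris, Urbanke. Bounds for random constraint satisfaction problems via spatial coupling. SODA, 2016.
- [AMS21] El Alaoui, Montanari, Sellke. Optimization of mean-field spin glasses. Ann. Probab., 2021.
- [AMS22] El Alaoui, Montanari, Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. FOCS, 2022.
- [AMV15] Aref, Macris, Vuffray. Approaching the rate-distortion limit with spatial coupling, belief propagation, and decimation. IEEE Trans. Inf. Theory, 2015.
- [BDM+16] Barbier, Dia, Macris, Krzakala, Lesieur, Zdeborová. Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula. NeurIPS, 2016.
- [Bol14] Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- [DJM13] Donoho, Javanmard, Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. IEEE Trans. Inf. Theory, 2013.
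- [FT04] Franz, Toninelli. Kac limit for finite-range spin glasses. Phys. Rev. Lett., 2004.
- [GDKZ24] Ghio, Dandi, Krzakala, Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. PNAS, 2024.
- [GJ21] Gamarnik, Jagannath. The overlap gap property and approximate message passing algorithms for $p$-spin models. Ann. Probab., 2021.
- [Gue03] Guerra. Broken replica symmetry bounds in the mean field spin glass model. Comm. Math. Phys., 2003.
- [HHZMZ25] X. Huang, Han, Zou, Ma, Zhang. Capturing conditional dependence via auto-regressive diffusion models. arXiv:2504.21314.
- [HMP24] B. Huang, Montanari, Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. Preprint, 2024.
- [HMU13] Hassani, Macris, Urbanke. Threshold saturation in spatially coupled constraint satisfaction problems. J. Stat. Phys., 2013.
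- [HS22] B. Huang, Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. FOCS, 2022.
- [HS23a] B. Huang, Sellke. Algorithmic threshold for multi-species spherical spin glasses. Preprint, 2023.
- [HS23b] B. Huang, Sellke. A constructive proof of the spherical Parisi formula. Preprint, 2023.
- [KRU11] Kudekar, Richardson, Urbanke. Threshold saturation via spatial coupling. IEEE Trans. Inf. Theory, 2011.
- [KRU15] Kudekar, Richardson, Urbanke. Wave-like solutions of general 1-D spatially coupled systems. IEEE Trans. Inf. Theory, 2015.
- [Mon19] Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. FOCS, 2019.
- [Mou23] Mourrat. Un-inverting the Parisi formula. Preprint, 2023.
- [Pan07] Panchenko. A note on Talagrand's positivity principle. Electron. Commun. Probab., 2007.
- [Pan14] Panchenko. The Parisi formula for mixed $p$-spin models. Ann. Probab., 2014.
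- [RHSH24] Ruhe, Heek, Salimans, Hoogeboom. Rolling diffusion models. ICML, 2024.
- [Sub21] Subag. Following the ground states of full-RSB spherical spin glasses. Comm. Pure Appl. Math., 2021.
- [Tal06] Talagrand. The Parisi formula. Ann. of Math., 2006.
- [Tal11] Talagrand. *Mean Field Models for Spin Glasses*, Vol. II. Springer, 2011.
- [WWZ19] Wu, Wang, Zhang. Solving statistical mechanics using variational autoregressive networks. Phys. Rev. Lett., 2019.
- [YJNP14] Yedla, Jian, Nguyen, Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. IEEE Trans. Inf. Theory, 2014.

## Appendix A. Construction of the Rule

*Proof of Lemma 3.1.*

**Step 1: a rule for each multiplier.** Let $\gamma\ge0$ be a nondecreasing, right-continuous step function on $[0,T]$. We claim that some rule satisfies
$$V+\tfrac{\beta^2}2\int_0^T\gamma(\psi-\theta)\,dt\ge\mathcal P.\tag{5}$$
Let $\zeta=\min(\gamma,1)$ and $\Phi=\Phi_\zeta$. Let $\tau$ be the first time at which $\gamma\ge1$, or $T$ if there is none. Since $\zeta=1$ on $[\tau,T)$, we have $\Phi(\tau,x)=\log2\cosh x+\beta^2(T-\tau)/2$. Solve
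$$dX_t=\beta^2\zeta(t)\,\partial_x\Phi(t,X_t)\,dt+\beta\,dB_t,\qquad X_0=\beta h,$$
and take $A=\tanh X_\tau$. By Itô's formula, $\partial_x\Phi(t,X_t)$ is a martingale, so it equals $\alpha(t)$ for $t<\tau$. Itô's formula also gives
$$\mathbb E\Phi(\tau,X_\tau)=\Phi(0,\beta h)+\tfrac{\beta^2}2\int_0^\tau\zeta\psi\,dt .$$
On the other hand, $\log2\cosh X_\tau=AX_\tau+\mathsf s(A)$, and $\mathbb E[A\alpha(t)]=\psi(t)$ for $t<\tau$. Hence
$$\mathbb E\Phi(\tau,X_\tau)=V+\beta^2\int_0^\tau\zeta\psi\,dt+\tfrac{\beta^2}2(T-\tau).$$
Since $\zeta=\psi=1$ after $\tau$, the two identities give $\Phi(0,\beta h)=V+\frac{\beta^2}2\int_0^T\zeta\psi\,dt$. This proves (5) with $\zeta$ in place of $\gamma$. The difference $\gamma-\zeta$ is nonnegative and vanishes before $\tau$. After $\tau$ we have $\psi-\theta\ge0$, so (5) follows.

**Step 2: minimax.** Take a grid $0=s_0<\dots<s_J=T$ of mesh at most $\eta/2$, and a number $\Lambda>0$. Associate with each rule the vector $y_j=V+\Lambda D(s_j)$, $0\le j\le J$. Using $U$ to choose among finitely many rules averages both $V$ and $\psi$. So finite mixtures of the rules from Step 1 give a bounded convex set $Y$ of such vectors.

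For a probability vector $\lambda$, the sum $\sum_j\lambda_jy_j$ is the left side of (5) with $\gamma(t)=2\Lambda\beta^{-2}\sum_{s_j\le t}\lambda_j$. The minimax theorem therefore gives $\sup_{y\in Y}\min_jy_j\ge\mathcal P$.

Choose a rule with $\min_jy_j\ge\mathcal P-\eta$. As $D(T)=0$, it has $V\ge\mathcal P-\eta$. Values of rules are uniformly bounded above, so for large $\Lambda$ it also has $D(s_j)\ge-\eta/2$ for every $j$. Since $D$ is $1$-Lipschitz, $D\ge-\eta$ everywhere.

**Step 3: finite description.** In each component of the mixture, approximate $A$ in $L^2$ by a $[-1,1]$-valued function of finitely many increments of $B$ on $[0,\tau]$, constant on finitely many boxes. This changes $V$ by an arbitrarily small amount, and likewise $D$, uniformly in $t$. So it suffices to start from $\eta/2$. For the resulting rule, evaluating $\alpha(t)$ requires finitely many values of $B$ and of the Gaussian distribution function. ∎

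## Appendix B. Analysis of the Inference Process

*Proof of Lemma 3.2.* Each query point is determined by earlier answers and by randomness independent of $H$. By induction, the law of $H$ given $\mathcal G_{r-1}$ is its Gaussian law conditioned on the linear observations $\nabla H(m^j)$, $j\le r-1$, with the points treated as deterministic. A family of linear functionals uncorrelated with these observations therefore keeps its centered Gaussian law.

Differentiating the covariance gives, for deterministic $x,y,u,u'$,
$$\mathbb E[H(x)\,\partial_{u'}H(y)]=\sum_k\Gamma_k(Q)\langle x_k,u'_k\rangle,\tag{6}$$
$$\mathbb E[\partial_uH(x)\,\partial_{u'}H(y)]=\sum_k\Gamma_k(Q)\langle u_k,u'_k\rangle+\frac1n\sum_{k,l}\partial_k\partial_l\Xi(Q)\langle u_k,y_k\rangle\langle x_l,u'_l\rangle.\tag{7}$$
By construction, the overlap profile of $m^r$ and $m^j$ is $q^{\min(r,j)}$.

Let $u$ satisfy $u_k\perp v_k^1,\dots,v_k^r$ for every $k$, and put $X_u=\partial_uH(m^r)-\partial_uH(m^{r-1})$. The last term of (7) vanishes when $y=m^j$ with $j\le r$. So $X_u$ is uncorrelated with $\nabla H(m^j)$ for $j\le r-1$. For two such directions,
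$$\mathbb E X_uX_{u'}=\sum_k(t_k^r-t_k^{r-1})\langle u_k,u'_k\rangle .$$
The term $\sqrt s\,Pz$ fills the remaining directions with the same variance. This proves the first claim.

Next put $W=H(m^r)-H(m^{r-1})-\partial_{v^r}H(m^{r-1})$, and let $j\le r-1$. By (6) and (7), both $H(m^r)-H(m^{r-1})$ and $\partial_{v^r}H(m^{r-1})$ have covariance $\sum_kt_k^j\langle v_k^r,u_k'\rangle$ with $\partial_{u'}H(m^j)$. Hence $\mathbb E[W\mid\mathcal G_{r-1}]=0$.

Finally, $\nabla H(0)=0$, and $v_k^r$ is orthogonal to all earlier $v_k^j$. Therefore $\partial_{v^r}H(m^{r-1})=\langle v^r,g^1+\dots+g^{r-1}\rangle$. Summing over $r$ and using $H(0)=0$ gives (2). ∎

*Proof of Lemma 3.3.* For the analysis, continue each spin's process independently up to time $\kappa T$. For a spin in patch $k$, we have $\mathbb E(S_i-a_i^R)^2=1-q_k^R=0$. Thus $\sigma_i=S_i$.

**Projection error.** Fix $k$ and $r$. Write $d=d_k^r$ and $\lambda^2=n(q_k^r-q_k^{r-1})=\mathbb E\|d\|^2$. If $\lambda=0$, then $d=v_k^r=0$. Otherwise, since the coordinates of $d$ are independent and bounded by $2$,
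$$\mathbb E(\|d\|-\lambda)^2\le\mathrm{Var}(\|d\|^2)/\lambda^2\le4 .$$
Let $P$ project onto the span of $v_k^1,\dots,v_k^{r-1}$. For $r=1$ it is zero. For $r\ge2$ it is $\mathcal G_{r-2}$-measurable. Given $\mathcal G_{r-2}$, the coordinates of $d$ are independent and centered, with variance at most $1$. Thus $\mathbb E\|Pd\|^2\le r-1$. Since $\|v_k^r-d\|\le\big|\|d\|-\lambda\big|+2\|Pd\|$, we obtain
$$\big(\mathbb E\|v_k^r-d_k^r\|^2\big)^{1/2}\le4\sqrt R,\qquad\big(\mathbb E\|m_k^R-\sigma_k\|^2\big)^{1/2}\le4R^{3/2}.\tag{8}$$

**Main term.** Write $Y^r=g^1+\dots+g^r$. Since $\mathbb E\|Y_k^r\|^2\le nT$, replacing $v^r$ by $d^r$ in (2) costs at most $4KR^{3/2}\sqrt{nT}$.

In Algorithm 2,
$$\kappa g_i^r=(g^r_i+\sqrt{\delta s}\,z_i')+(\delta g_i^r-\sqrt{\delta s}\,z_i').$$
The first bracket is the increment of $B_i$. The second is jointly Gaussian with it and uncorrelated with it. Hence $Y_i^r-B_i(\kappa t_k^r)/\kappa$ is centered and independent of $(U_i,B_i,S_i)$. Increments of $B_i$ after time $\kappa t_k^{r-1}$ are independent of $d_i^r$, so
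$$\sum_r\mathbb E[d_i^rY_i^{r-1}]=\frac1\kappa\sum_r\mathbb E[d_i^rB_i(\kappa T)]=\frac1\kappa\mathbb E[S_iB_i(\kappa T)]=\frac1\kappa\mathbb E[A_iB_i(\tau_i)].$$

**From $m^R$ to $\sigma$.** On each window, both vectors have norm $\sqrt{wn}$. Lemma D.3, (8) and Cauchy–Schwarz give
$$\mathbb E|H(\sigma)-H(m^R)|\le w^{-1/2}K\cdot C\sqrt{wn}\cdot4\sqrt w\,R^{3/2}\le CN\sqrt{wR^3/n}.\qquad∎$$

*Proof of Lemma 4.1.* The proof adapts the area arguments of [YJNP14, KRU15]. Write $\varphi(t)=\psi(\kappa t)$ for the rule used outside the seeds.

**Step 1: a strict margin.** We claim that
$$\int_t^T(\varphi-\theta)\,ds\ge\frac{2(T-t)}w\qquad\text{for }0\le t<T/\kappa.\tag{9}$$
Put $\ell=T-t$. Since $\delta\le1$, we have $\ell\ge\delta T/2$. A change of variables and $D(\kappa t)\ge-\eta$ bound the integral below by
$$\int_t^T\big(\theta(\kappa s)-\theta(s)\big)\,ds-\eta .$$
As $\xi''\le pT$ on $[0,1]$, the integrand is at least $\min(\delta s,T-s)/(pT)\ge0$. On $[T-\ell/2,\,T-\ell/4]$ this is at least $\delta/(8p)$. So the last integral is at least $\ell\delta/(32p)=3\ell/w$. Since $\eta\le T/w^2\le\ell/w$, (9) follows.

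**Step 2: a monotone comparison profile.** Let $M=K-w$. Regard $q^r$ as a $K$-periodic sequence on $\mathbb Z$, and apply the formulas for $\bar q$ and $\Gamma$ to arbitrary sequences. Define $x_k^r=1$ for $k\le0$ and $r\ge1$. For $k\ge1$, define
$$x_k^1=0,\qquad x_k^{r+1}=\varphi\big(\Gamma_{\min(k,M)}(x^r)\big).$$
By induction, $x_k^r$ is nonincreasing in $k$ and nondecreasing in $r$. In particular, $x_k^{r+1}\ge\varphi(\Gamma_k(x^r))$ for every $k\in\mathbb Z$.

Induction also gives $q_k^r\ge x_k^r$ for $-w<k\le K$. Indeed, the indices in $(-w,0]$ and $(M,K]$ are seeds. For $1\le k\le M$, the monotone function $\Gamma_k$ involves only indices in $(-w,K]$.

**Step 3: one patch of progress per round.** Fix $r$. Write $x=x^r$, $x'=x^{r+1}$ and $t=\xi'(x_M)$, and suppose $t<T/\kappa$. As $k$ increases, $\Gamma_k(x)$ decreases from $T$ to $t$. Its decrements
$$\omega_k=\Gamma_k(x)-\Gamma_{k+1}(x)=\frac1w\sum_{c=k-w+1}^k\big(\xi'(\bar x_c)-\xi'(\bar x_{c+1})\big)$$
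lie in $[0,(T-t)/w]$, and only finitely many are nonzero. Since $\varphi$ is nondecreasing,
$$\sum_kx_k'\omega_k\ge\sum_k\varphi(\Gamma_k(x))\,\omega_k\ge\int_t^T\varphi\,ds .$$
Exchanging the order of summation gives
$$\sum_kx_k\omega_k=\sum_c\bar x_c\big(\xi'(\bar x_c)-\xi'(\bar x_{c+1})\big)\le\int_t^T\theta\,ds+\frac{T-t}w .$$
The inequality holds because the middle expression is an upper Riemann sum for $\theta$, whose oscillation on each cell is $\bar x_c-\bar x_{c+1}\le1/w$.

Subtracting and using (9), we get $\sum_k(x_k'-x_k)\omega_k\ge(T-t)/w$. Only $1\le k\le K$ contribute, since $x_k'=x_k$ for $k\le0$ and $\omega_k=0$ for $k\ge K-1$. The upper bound on $\omega_k$ now yields
$$\sum_{k=1}^K(x_k'-x_k)\ge1 .$$

This can happen in at most $K$ rounds, and $x_M^r$ is nondecreasing in $r$. Hence $\xi'(x_M^{K+1})\ge T/\kappa$. For $1\le k\le M$ we conclude that $t_k^{K+1}\ge\Gamma_k(x^{K+1})\ge T/\kappa$. ∎

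The next comparison is standard for Kac models [FT04].

**Lemma B.1.** *Under* [A2], *$\mathbb E\log Z\le\mathbb E\log Z_N^{\rm mf}$. Without* [A2], *this holds up to $o(N)$ as $n\to\infty$.*

*Proof.* Let $f(u)$ be the expected log-partition function with $H$ replaced by $\sqrt u\,H+\sqrt{1-u}\,H_N^{\rm mf}$, the two fields being independent. Both have variance $N\xi(1)$ on the cube. Gaussian integration by parts gives
$$f'(u)=-\frac{\beta^2N}2\,\mathbb E\Big\langle\frac1K\sum_c\xi(\bar Q_c)-\xi\Big(\frac1K\sum_c\bar Q_c\Big)\Big\rangle,$$
where $Q$ is the overlap profile of two independent Gibbs samples. Under [A2], Jensen's inequality gives $f'\le0$.

In general, fix $\varepsilon>0$ and add to the exponent an independent copy of the field of Lemma D.2 for each patch. By Jensen's inequality, this changes $f$ by at most $Kv/2$. The formula for $f'$ remains valid.

Condition on all the disorder except the copy for patch $k$, and apply Lemma D.2 to the marginal law of that patch. This shows that $Q_k\le-\varepsilon$ has probability at most $\varepsilon$. Since $\xi$ is convex on $[0,1]$ and Lipschitz on $[-1,1]$, we get $f'\le C\beta^2NK\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

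*Proof of Theorem 4.3.* If $w<96p$ or $n<R$, then $\Delta\ge1/(96p)$. Uniform signs then satisfy (3), because $\mathcal P\le\log2+C\beta$. Otherwise Lemma 4.1 applies, and every coin is tossed before the algorithm ends.

**Entropy.** Let $I_r$ be the set of spins whose coin is tossed in round $r$, with $I_0$ for the initialization. These sets are determined by $U=(U_i)$. Condition on $H$ and on everything drawn before the coins of $I_r$. The signs in $I_r$ are then independent with means $A_i$. Conditioning reduces entropy, so the chain rule gives
$$\mathbb E\,\mathrm{Ent}(\nu)\ge\sum_r\mathrm{Ent}\big(\sigma_{I_r}\mid H,U,\sigma_{I_0},\dots,\sigma_{I_{r-1}}\big)\ge\sum_i\mathbb E\,\mathsf s(A_i).$$

**Free energy.** Combine this with Lemma 3.3 and $\mathbb E\sigma_i=\mathbb EA_i$. A seed spin contributes $\log2$ to the left side of (3). Any other spin contributes at least $V-\beta\delta\sqrt T$, since $|\mathbb E[AB_\tau]|\le\sqrt T$. So the left side of (3) is at least
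$$nw\log2+n(K-w)\big(V-\beta\delta\sqrt T\big)-C\beta N\sqrt{wK^3/n}.$$
Now use $V\ge\mathcal P-\beta/w^2$, $\log2\ge\mathcal P-C\beta$ and $\delta=96p/w$. This proves (3).

**KL divergence.** We have
$$\mathrm{KL}(\nu\|\mu)=\log Z-\beta\int\mathcal H\,d\nu-\mathrm{Ent}(\nu).$$
The remaining claims follow from (3), Lemma B.1 and Lemma D.1. ∎

## Appendix C. Limitation of a Common Clock

*Proof of Lemma 4.2.* Suppose $\psi(\kappa t)<\theta(t)$ for some $t\in[0,T]$. Then $q^r\le\theta(t)$ implies $q^{r+1}\le\psi(\kappa t)<\theta(t)\le1$, so the recursion never reaches $1$. Hence $\psi(\kappa t)\ge\theta(t)=(t/p)^{1/(p-1)}$ on $[0,T]$, where $T=p$.

Put $s_j=\kappa pe^{-j}$. Since $S$ is a sign with conditional mean $\alpha$,
$$\mathbb E|S-\alpha(s_{j+1})|=1-\psi(s_{j+1})\le\frac{j+1}{p-1}.$$
Let $b=\sqrt{2\log p}$. A standard Gaussian $G$ satisfies $\mathbb E(|G|-b)_+\le1/p$. Truncating each normalized Brownian increment at $b$ gives
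$$\mathbb E[AB_\tau]=\sum_{j\ge0}\mathbb E\big[(S-\alpha(s_{j+1}))(B_{s_j}-B_{s_{j+1}})\big]\le\sum_{j\ge0}\sqrt{s_j}\Big(\frac{b(j+1)}{p-1}+\frac2p\Big)\le C_0\sqrt{\frac{\kappa\log p}p}.$$
Lemma 3.3 and $\kappa\ge1$ complete the proof. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Guerra's bound [Gue03, Tal11]).** *Under* [A2], *$\mathbb E\log Z_N^{\rm mf}\le N\mathcal P$ for every $N$. For every mixture, $\limsup_NN^{-1}\mathbb E\log Z_N^{\rm mf}\le\mathcal P$.*

**Lemma D.2 (Talagrand's positivity principle [Pan07]).** *For each $\varepsilon>0$ there is $v<\infty$ with the following property. For every $n$ there is a random field $g$ on $\{\pm1\}^n$, a mixture of centered Gaussian fields of variance at most $v$, such that every probability measure $\rho$ on $\{\pm1\}^n$ satisfies*
$$\mathbb E\,\rho_g^{\otimes2}\{\langle\sigma,\sigma'\rangle\le-\varepsilon n\}\le\varepsilon,\qquad\text{where }\rho_g\propto e^g\rho .$$

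**Lemma D.3.** *The Lipschitz constant of $H_M^{\rm mf}$ on the ball of radius $\sqrt M$ has second moment at most $CM$.*

*Proof.* By multilinearity, this constant is at most $\sum_jj|b_j|\,\|G^{(j)}\|_{\rm inj}$, where $\|\cdot\|_{\rm inj}$ is the maximum of the multilinear form over unit vectors. Restricting each argument to a $1/(2j)$-net loses at most a factor $2$. What remains is the maximum absolute value of at most $(4j+1)^{jM}$ standard Gaussians, whose second moment is $O_j(M)$. ∎
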